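\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\haf}{\mathsf{haf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Erased Bits, Lost Photons and\\ Weakly Squeezed Gaussian BosonSampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian BosonSampling with $n$ photons, $q\ge n^{4/3+\gamma}$ equally squeezed sources and a Haar-random interferometer on $m\ge q$ modes. Suppose that the device is perfect, but that $b$ bits describing the occupation of at most $n^{1/4}$ randomly chosen modes are withheld. We show that the rest of the sample can be generated classically in time $\poly(m,1/\delta)$, with average variation distance $\delta+O(2^{-b/2})$, for every $\delta\ge\exp(-n^{\gamma/25})$. Consequently, every inverse-polynomial accuracy can be reached in polynomial time once $\omega(1)$ photons are lost, or once the loss rate is $\omega(\log n/n)$. This rate is optimal unless the noiseless distribution can be simulated too. Earlier samplers of this accuracy needed a loss rate bounded away from zero. The same threshold holds for estimating the squared hafnian of a Gaussian matrix under the noise of Kalai and Kindler.
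\end{abstract}

\section{Introduction}

\paragraph{Gaussian BosonSampling.}
Gaussian BosonSampling (Hamilton et al.\ \cite{Ham}) is the variant of BosonSampling \cite{AA} that uses squeezed light in place of single photons. For $q$ equally squeezed sources, $m$ modes and an even number $n$ of photons, it is the following task.
\begin{enumerate}
\item We are given a $q$ by $m$ complex matrix $A$ with orthonormal rows. Put $B=A^TA$.
\item We must output a multiset $S$ of size $n$ from $\{1,\dots,m\}$, with probability $p_A(S)$ proportional to $\mu(S)|\haf(B_S)|^2$. Here $S_i$ is the multiplicity of $i$, $\mu(S)=1/\prod_iS_i!$, the matrix $B_S$ repeats row and column $i$ of $B$ exactly $S_i$ times, and $\haf$ is the hafnian.
\end{enumerate}
Throughout, $A$ is Haar-random. A distribution depending on $A$ is \emph{simulated with error $\delta$} if a classical randomized algorithm, given $A$, samples from a distribution whose variation distance from it is at most $\delta$ on average over $A$. Running times count arithmetic operations. It is conjectured that $p_A$ cannot be simulated in polynomial time to every inverse-polynomial error, for instance when $q=m$ is of order $n^2$ \cite{Des}.

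How much noise does it take to remove this difficulty? Kalai and Kindler \cite{KK} proved that the squared permanent is sensitive to Gaussian noise of rate $\epsilon=\omega(1/n)$, and that its noisy version is close to a polynomial of degree about $1/\epsilon$. This gives a polynomial-time approximation when $\epsilon$ is constant. They asked about other polynomials, and about the deletion of bosons. Aaronson and Brod \cite{AB} asked for the number of lost photons at which simulation becomes possible. For Gaussian BosonSampling there is evidence of hardness up to loss rate $O(\log n/n)$ \cite{GOJ}, and Lim \cite{Lim} recently gave an efficient simulation at constant loss rate. We close this gap for weak squeezing.

\paragraph{Erasing a few bits.}
Our main theorem concerns a perfect device whose output is slightly incomplete. Given $S$, choose uniformly at random $\ell$ singly occupied modes and $L-\ell$ empty modes, and let $E$ be the set of these $L$ modes. The \emph{$(L,\ell)$-erasure} of $S$ reports $E$ and the part of $S$ outside $E$. (It reports $\bot$ if $S$ has too few modes of either kind.) It withholds only which $\ell$ modes of $E$ are occupied, that is,
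\[
b=\log_2\binom L\ell\quad\text{bits.}
\]
Fix $0<\gamma\le1/6$. Our standing assumptions are that $n$ is even and large in terms of $\gamma$, and that
\begin{equation}\label{e:range}
n^{4/3+\gamma}\le q\le m,\qquad \exp(-n^{\gamma/25})\le\delta\le1/2 .
\end{equation}
The positive constants $c,C$ and the degrees of polynomial time bounds depend only on $\gamma$. The constants may change from line to line.

\begin{theorem}\label{t:erase}
Assume \eqref{e:range} and let $0\le\ell\le L\le n^{1/4}$. The $(L,\ell)$-erasure of a sample from $p_A$ can be simulated in time $\poly(m,1/\delta)$ with error
\[
\delta+C\,2^{-b/2}.
\]
\end{theorem}

A sample contains more than a constant times $n\log n$ bits. By the theorem, withholding $\omega(\log n)$ of them is enough to allow every inverse-polynomial accuracy.

\paragraph{Photon loss.}
A lost photon withholds at least a constant times $\log n$ bits. This leads to the following result.

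\begin{theorem}\label{t:loss}
Assume \eqref{e:range}, and let $S$ be drawn from $p_A$.

(i) If $k$ uniformly random photons are deleted from $S$, the result can be simulated in time $\poly(m,1/\delta)$ with error $\delta+n^{-k/25}$.

(ii) If each photon is deleted independently with probability $\epsilon$, the result can be simulated in time $\poly(m,1/\delta)$ with error $\delta+\exp(-(1-n^{-1/25})\epsilon n)$.

(iii) Conversely, let $\epsilon\le\min(1/2,a\log n/n)$. A simulation of the distribution in (ii) with error $\delta'$, run $O(n^{2a}\log(1/\delta))$ times, gives a simulation of $p_A$ with error $2n^{2a}\delta'+\delta$.
\end{theorem}

Part (iii) is the usual postselection argument, included to show that (ii) gives the correct threshold. In an experiment the photon number is random, with mean $\bar n=q\sinh^2\zeta$, where $\zeta$ is the squeezing parameter. This causes no difficulty.

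\begin{corollary}\label{c:exp}
Let $\bar n$ be large, $\bar n^{4/3+\gamma}\le q\le m$ and $\exp(-\bar n^{\gamma/60})\le\delta\le1/2$. The photon counts of the experiment with uniform loss rate $\epsilon$ can be simulated in time $\poly(m,1/\delta)$ with error $\delta+e^{-\epsilon\bar n/3}$.
\end{corollary}

\paragraph{Noise sensitivity of Gaussian hafnians.}
Let $G$ and $U$ be independent symmetric $n$ by $n$ matrices, with independent standard complex Gaussian entries above the diagonal. In analogy with \cite{KK}, put
\[
f(G)=\frac{|\haf(G)|^2}{(n-1)!!},\qquad g(G)=\Ex\big[f(\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,U)\,\big|\,G\big].
\]
Both functions have mean $1$.

\begin{theorem}\label{t:gauss}
Let $n$ be even and large, and let $\exp(-n^{1/150})\le\delta\le1/2$.

(i) For every $\epsilon\in[0,1]$, a randomized algorithm running in time $\poly(n,1/\delta)$ estimates $g(G)$ with mean absolute error $\delta+Ce^{-\epsilon n/3}$.

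(ii) For $\epsilon\le1/2$, an algorithm that estimates $g(G)$ with mean absolute error $\delta'$, called $\poly(n,e^{\epsilon n},1/\delta)$ times, gives an estimate of $f(G)$ with mean absolute error $e^{3\epsilon n}\delta'+\delta$.
\end{theorem}

\paragraph{The method.}
At noise rate $\epsilon$, the Hermite expansion used in \cite{KK} must be carried to degree about $1/\epsilon$, which is nearly $n$ at the threshold. We expand the \emph{measurement} instead. We restrict the state to the roughly $n$ modes that may be occupied, and replace the measured operator by a polynomial of low degree $r$ in the occupation numbers of these modes. The resulting function of $B$ still has degree $n$, but a determinant formula computes it in time $n^{O(r)}$.

To bound the error we compute its variance conditionally on the singular values of the relevant submatrix. This variance is an average over a ``spin'' $J$ attached to two copies of the state. For $J$ up to a little more than $n^{2/3}$, the error splits into a smooth part, which decays like $n^{-cr}$, and a part that alternates with the parity of $J$. Each erased bit halves the bound on the alternating part. Larger spins can dominate the unconditioned second moment, but a log-concavity argument shows that they are negligible for typical samples.

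\paragraph{Earlier work.}
The Hermite approach of \cite{KK} was turned into a quasi-polynomial sampler by Oh, Jiang and Fefferman \cite{OJF}. Polynomial-time samplers at a fixed loss rate were obtained by Go and Jeong \cite{GJ} for single photons, by Angrisani and Mhiri \cite{AM} for thermal loss, and by Lim \cite{Lim} for single photons and for squeezed inputs. Lim's result is the closest to ours. It allows bounded squeezing when $q=m$, and allows $q<m$ when $(1-\epsilon)\cosh2\zeta<1$. The degree of its running time can diverge as $\epsilon\to0$. Our result needs weak squeezing, and its running time does not depend on $\epsilon$. The samplers of \cite{Qi,Lim2} work for every interferometer, but need almost all photons to be lost.

Several ingredients are borrowed. Rejection sampling from the uniform distribution with a clipped weight is used in \cite{Lim}. The decomposition of operators by degree appears in \cite{Lim,Mh}, and Nezami \cite{Nez} used representation theory to study moments of permanents. Conditioning a critical second moment on the spectrum is close in spirit to the comparison of the Sherrington--Kirkpatrick model with the spherical model by Du and Huang \cite{DH}. Reductions similar to Theorem \ref{t:gauss}(ii), by extrapolation in the noise rate, appear in \cite{GOJ2}.

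Section \ref{s:back} collects background on bosonic states. Section \ref{s:approx} proves the approximation on which everything rests. Section \ref{s:samp} derives Theorems \ref{t:erase} and \ref{t:loss} and discusses their scope, and Section \ref{s:conc} concludes. Theorem \ref{t:gauss} is proved in the appendix.

\section{Background}\label{s:back}

\subsection{Hafnians and bosonic states}

The space $H_j(\C^d)=\mathrm{Sym}^j(\C^d)$ has an orthonormal basis $|S\rangle$ indexed by multisets of size $j$. Its dimension is $D_j(d)=d^{(j)}/j!$, where $x^{(j)}=x(x+1)\cdots(x+j-1)$. A matrix $V$ acts on it by an operator $\hat V$, and the action of $U(d)$ is irreducible. We write $a_i^\dagger,a_i$ for the creation and annihilation operators.

For a symmetric $d$ by $d$ matrix $Y$, let $\varphi_j(Y)$ be the $j$-photon part of $\exp(\frac12\sum Y_{ik}a_i^\dagger a_k^\dagger)|0\rangle$. It vanishes for odd $j$. We use the standard identities
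\[
\langle S|\varphi_j(Y)\rangle=\sqrt{\mu(S)}\,\haf(Y_S),\qquad \hat V\varphi_j(Y)=\varphi_j(VYV^T),
\]
and, for diagonal $W$,
\begin{equation}\label{e:det}
\sum_jt^{j/2}\langle\varphi_j(Y)|\hat W|\varphi_j(Y)\rangle=\det(I-tWYWY^*)^{-1/2}.
\end{equation}
Put $N_j(Y)=\|\varphi_j(Y)\|^2$. For $B=A^TA$ and even $j$, \eqref{e:det} shows that $N_j(B)$ equals $\bar N_j=(q/2)^{(j/2)}/(j/2)!$. Thus $p_A(S)=|\langle S|\varphi_n(B)\rangle|^2/\bar N_n$. The law of $B$ is invariant under $B\mapsto VBV^T$ for unitary $V$. By Schur's lemma, $\Ex_Ap_A$ is therefore the uniform distribution on multisets.

\subsection{Two copies and their spin}

Let $n$ be even, $d\ge2$, $H=H_n(\C^d)$ and $D=\dim H$. Howe duality \cite{Howe} gives the decomposition under $U(d)\times SU(2)$
\[
\mathrm{Sym}^{2n}(\C^d\otimes\C^2)=\bigoplus_{J=0}^n\mathbb S_J\otimes\mathrm{Sym}^{2J}(\C^2),
\]
where $\mathbb S_J$ is irreducible with highest weight $(n+J,n-J)$. Its dimension is
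\begin{equation}\label{e:dim}
\dim\mathbb S_J=D_{n+J}(d)D_{n-J}(d)\,\frac{(d-1)(2J+1)}{(d+n-J-1)(n+J+1)} .
\end{equation}
The subspace $H_{n+i}\otimes H_{n-i}$ is the $SU(2)$-weight space of weight $i$. In particular $H\otimes H=\bigoplus_J\mathbb S_J$. Let $\Pi_J$ be the corresponding projections, and put
\[
\pi_J=\dim\mathbb S_J/D^2,\qquad z_J=(J+\tfrac12)^2 .
\]
Then $\pi$ is a probability distribution. On $\mathbb S_J$, the swap of the two copies acts as $(-1)^J$, and the operator
\[
\mathcal Z=n+\tfrac14+\sum_{i,k}a_i^\dagger a_k\otimes a_k^\dagger a_i
\]
acts as $z_J$. The weight-zero matrix element of a rotation by the angle $\vartheta$ in spin $J$ is $P_J(\cos\vartheta)$, where $P_J$ is the Legendre polynomial.

The \emph{profile} of a Hermitian operator $X$ on $H$ is $R_X(J)=\tr(\Pi_J\,X\otimes X)/\pi_J$. By Schur's lemma, for a vector $\varphi\in H$ and Haar-random $V\in U(d)$,
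\begin{equation}\label{e:twirl}
\Ex_V\big(D\langle\hat V\varphi|X|\hat V\varphi\rangle\big)^2=\sum_J\|\Pi_J(\varphi\otimes\varphi)\|^2R_X(J).
\end{equation}

\begin{lemma}\label{l:spin}
For every symmetric $Y$,
\[
\|\Pi_J(\varphi_n(Y)\otimes\varphi_n(Y))\|^2\le(2J+1)N_{n+J}(Y)N_{n-J}(Y).
\]
\end{lemma}

\begin{proof}
The vector $\sum_i\varphi_{n+i}\otimes\varphi_{n-i}$ is the $2n$-photon part of the state defined by the matrix $Y\otimes I_2$. It is therefore invariant under $SO(2)\subset SU(2)$. Hence its spin $J$ component has the form $\xi\otimes v$, where $v$ is the normalized polynomial $(x_1^2+x_2^2)^J$. The left side is at most $\|\xi\|^2$. The weight $J$ part of $v$ has squared norm $\binom{2J}J4^{-J}\ge1/(2J+1)$. The weight $J$ part of $\xi\otimes v$ is an orthogonal projection of $\varphi_{n+J}\otimes\varphi_{n-J}$, and the bound follows.
\end{proof}

\subsection{Operators of low degree}

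By Pieri's rule, $\mathrm{End}(H)=\mathcal V_0\oplus\dots\oplus\mathcal V_n$ under conjugation by $U(d)$, where $\mathcal V_i$ has highest weight $(i,0,\dots,0,-i)$. These representations are irreducible, self-dual and pairwise inequivalent. The subspace $\mathcal W_r=\mathcal V_0\oplus\dots\oplus\mathcal V_r$ is spanned by the products of at most $r$ operators $a_i^\dagger a_k$. Let $X_r$ be the Hilbert--Schmidt projection of $X$ on $\mathcal W_r$.

\begin{lemma}\label{l:proj}
We have $R_{X-X_r}=R_X-R_{X_r}$. Moreover, $R_{X_r}$ is the orthogonal projection of $R_X$, in $L^2(\pi)$, on the polynomials of degree at most $r$ in $z_J$.
\end{lemma}

\begin{proof}
The average of $(\hat VX\hat V^*)^{\otimes2}$ is $D^{-2}\sum_JR_X(J)\Pi_J$. On invariant operators, the Hilbert--Schmidt inner product is a multiple of that of $L^2(\pi)$. The space $\mathcal V_i\otimes\mathcal V_{i'}$ contains a line of invariants if $i=i'$, and none otherwise. So the average for $X$ is the sum of the average for $X_r$, which lies in $\mathcal W_r\otimes\mathcal W_r$, and the average for $X-X_r$, which is orthogonal to this space. The invariants in $\mathcal W_r\otimes\mathcal W_r$ have dimension $r+1$. They include the linearly independent operators $1,\mathcal Z,\dots,\mathcal Z^r$, which therefore span them.
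\end{proof}

\section{Approximating an average of squared hafnians}\label{s:approx}

\paragraph{Parameters.}
Put $\theta=n^{\gamma/20}$, so that $\theta\le n^{1/120}$ and $q\ge n^{4/3}\theta^{20}$. We use the scales
\[
\Delta=n^{2/3}\theta^{-16},\qquad J_0=n^{2/3}\theta^3,\qquad J_1=n^{2/3}\theta^7 .
\]
Note that $\Delta\ge n^2/q$ and $\Delta\ge n^{1/2}\ge L^2$.

Fix a set $E$ of $L$ modes and a multiset $S^0$ of size $n-\ell$ outside $E$. Assume that its number of colliding pairs $\kappa=\sum_i\binom{S^0_i}2$ is at most $\Delta$. Let $T$ be the union of $E$ and the support of $S^0$, and let $d=|T|$. Then $|d-n|\le\Delta$. Let $Y$ be the principal submatrix of $B$ on $T$. From now on $H=H_n(\C^T)$, $\varphi_j=\varphi_j(Y)$ and $N_j=N_j(Y)$. By Schur's lemma,
\begin{equation}\label{e:ej}
e_j:=\Ex N_j=\bar N_j\,D_j(d)/D_j(m).
\end{equation}

There are $2^b$ multisets $S$ obtained by adding $\ell$ distinct modes of $E$ to $S^0$. Let $\beta$ be the average of $|S\rangle\langle S|$ over them, and define
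\[
F=\frac D{e_n}\langle\varphi_n|\beta|\varphi_n\rangle,\qquad F_r=\frac D{e_n}\langle\varphi_n|\beta_r|\varphi_n\rangle .
\]
Thus $F$ is the average of $D_n(m)p_A(S)$ over these multisets. Write $[x]_K$ for the point of $[0,K]$ nearest to $x$.

\begin{proposition}\label{p:main}
For $1\le r\le\theta$ and $K\ge1$,
\[
\Ex\big|F-[F_r]_K\big|\le C2^{-b/2}+\sqrt n\,\theta^{-2r}+n^C/K .
\]
\end{proposition}

We write $R=R_\beta$, $R_r=R_{\beta_r}$ and $w_J=\pi_JR(J)$. The numbers $w_J$ form a probability distribution.

\paragraph{The profile of $\beta$.}
Let
\[
\eta(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].
\]
The function $\eta(x)/x^2$ increases on $(0,1]$ from $1/2$ to $\log2$.

\begin{lemma}\label{l:profile}
(a) For all $J$, with $x=J/n$, we have $w_J\le(2J+1)\exp(-n\eta(x)+\Delta x^2)$.

(b) For all $J$ we have $\pi_J\le C\frac{2J+1}ne^{-z_J/5n}$. For $J\le n/2$ we have $\pi_J\ge c\frac{2J+1}ne^{-3z_J/n}$.

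(c) There are functions $R^\pm$, analytic on the disc $|z|\le4J_1^2$, with $|R^+|\le C$ and $|R^-|\le C2^{-b}$ there, such that
\[
R(J)=R^+(z_J)+(-1)^JR^-(z_J)\qquad(J\le J_1).
\]
\end{lemma}

\begin{proof}
Take two of the $2^b$ multisets, $S$ and $S'$, and let $i=|S\setminus S'|$. The expectation of a rotation by $\vartheta$ in $|S\rangle\otimes|S'\rangle$ is a product over modes. With $t=\cos\vartheta$, a mode with occupations $(a,a)$ contributes $P_a(t)$. Each of the $2i$ modes with occupations $(1,0)$ or $(0,1)$ contributes $\cos(\vartheta/2)$. We have
\[
\frac{P_a(t)}{t^a}=\sum_{l\le a/2}\frac{a!}{(a-2l)!\,l!^2\,4^l}(1-t^{-2})^l,
\]
and the $l$th coefficient is at most $(\frac12\binom a2)^l/l!$. Averaging over independent uniform $S$ and $S'$ gives
\begin{equation}\label{e:gen}
\sum_Jw_JP_J(t)=t^n\cdot\sum_{l\le\kappa}c_l(1-t^{-2})^l\cdot\Ex_i\Big(\frac{1+t^{-1}}2\Big)^i,
\end{equation}
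where
\begin{equation}\label{e:coef}
0\le c_l\le\frac{\kappa^l}{l!},\qquad \Pr[i]=2^{-b}\binom\ell i\binom{L-\ell}i\le2^{-b}\frac{L^{2i}}{i!^2}.
\end{equation}

(a) Put $t=\cosh s$ with $\tanh s=x$, so that $1-t^{-2}=x^2$. The right side of \eqref{e:gen} is at most $e^{\kappa x^2}\cosh^ns$. Every term on the left is nonnegative, and $P_J(\cosh s)\ge\binom{2J}J4^{-J}e^{Js}\ge e^{Js}/(2J+1)$. Finally $e^{-Js}\cosh^ns=e^{-n\eta(x)}$. For $J=n$, let $s\to\infty$.

(b) Define
\[
\Lambda_s(z)=\frac{\Gamma(s)^2}{\Gamma(s+\sqrt z)\Gamma(s-\sqrt z)}=\prod_{j\ge0}\Big(1-\frac z{(s+j)^2}\Big).
\]
Formula \eqref{e:dim} can be written as
\[
\pi_J=(2J+1)\pi_*\frac{\Lambda_{n+3/2}(z_J)}{\Lambda_{n+d-1/2}(z_J)}=(2J+1)\pi_*\prod_{j=0}^{d-3}\Big(1-\frac{z_J}{(n+3/2+j)^2}\Big),
\]
where
\[
\pi_*=(d-1)\Big(\frac{\Gamma(n+d-1/2)\,n!}{\Gamma(n+d)\,\Gamma(n+3/2)}\Big)^2
\]
is of order $1/n$. Both bounds follow from the product, since $d=(1+o(1))n$.

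(c) For integers $0\le J\le a$, the coefficient of $P_J$ in $t^a$ is zero if $a-J$ is odd. Otherwise it is
\[
\frac{(2J+1)\sqrt\pi\,a!}{2^{a+1}\,\Gamma(\frac{a-J+2}2)\,\Gamma(\frac{a+J+3}2)} .
\]
By the duplication formula, this coefficient divided by $\pi_J$ is $(1+(-1)^{a-J})u(a,z_J)$, where
\[
u(a,z)=\frac{\Gamma(\frac{a+1}2)\Gamma(\frac{a+2}2)}{4\pi_*\Gamma(\frac{2a+5}4)^2}\cdot\frac{\Lambda_{(2a+5)/4}(z/4)\,\Lambda_{n+d-1/2}(z)}{\Lambda_{n+3/2}(z)} .
\]
Put $\rho=\theta\Delta$, and let $a,z$ be complex with $|a-n|\le4\rho$ and $|z|\le4J_1^2$. The first factor is bounded, by Stirling's formula. For the three values of $s$ that occur, the product formula gives $\log\Lambda_s(z)=-z/s+O(|z|/n^2+|z|^2/n^3)$. The leading terms almost cancel:
\[
\frac1{2a+5}+\frac1{n+d-1/2}-\frac1{n+3/2}=O(\rho/n^2).
\]
Since $J_1^2\rho\le n^2$ and $J_1^4\le n^3$, the function $u$ is analytic and bounded on this domain.

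Let $\tau$ be the shift $a\mapsto a-1$. By \eqref{e:gen}, the formula in (c) holds with
\[
v=\sum_lc_l(1-\tau^2)^lu,\qquad R^\pm(z)=\Ex_i\Big[\Big(\frac{1\pm\tau}2\Big)^iv\Big](n,z).
\]
Suppose that a function is analytic and bounded by $1$ within distance $\rho$ of a segment. By Cauchy's estimate, its $l$th difference with step $h$ along the segment is at most $l!(h/\rho)^l$ in absolute value. Together with \eqref{e:coef}, this gives $|v|\le C\sum_l(2\kappa/\rho)^l\le C$ for $|a-n|\le2\rho$. Hence $|R^+|\le C$. Applying the same estimate to $v$ gives
\[
|R^-|\le C\,\Ex_i\big[i!\,\rho^{-i}\big]\le C2^{-b}e^{L^2/\rho}\le C2^{-b}.\qedhere
\]
\end{proof}

\paragraph{The low-degree part of the profile.}
We next show that $R_r$ reproduces the smooth part $R^+$ for $J\le J_0$. This range is far wider than the bulk of $\pi$, which lies at $J$ of order $\sqrt n$.

\begin{lemma}\label{l:low}
Let $1\le r\le\theta$. Then $|R_r(J)|\le n^{Cr}$ for all $J$, and
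\[
|R(J)-R_r(J)|\le C2^{-b}+n\theta^{-5r}\qquad(J\le J_0).
\]
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_r$ be the orthonormal polynomials in $z_J$ with respect to $\pi$, and let $p$ be one of them. Consider the $r+1$ spins $\lceil\sqrt{in}\,\rceil$, $1\le i\le r+1$. Their $z$-values are at most $3rn$ and at least $n/2$ apart. By Lemma \ref{l:profile}(b), each has $\pi$-mass at least $cn^{-1/2}e^{-9r}$. So $|p|\le n^{1/4}C^r$ at these points. Lagrange interpolation shows that the coefficients of $p$ are at most $n^{Cr}$ in absolute value, and that
\begin{equation}\label{e:growth}
|p(z)|\le n^{1/4}\big(C(r+|z|/n)\big)^r .
\end{equation}
By Lemma \ref{l:proj}, $R_r=\sum_i\langle R,p_i\rangle_\pi\,p_i$. Since $\langle R,p\rangle_\pi=\sum_Jw_Jp(z_J)$, the first claim follows.

Let $Q^\pm$ be the Taylor polynomials of degree $r$ of $R^\pm$ at $0$. Their coefficients are bounded, and
\begin{equation}\label{e:taylor}
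|R^\pm(z_J)-Q^\pm(z_J)|\le C\big(z_J/4J_1^2\big)^{r+1}\qquad(J\le J_1).
\end{equation}
We bound $\langle R-Q^+,p\rangle_\pi$ by writing
\[
R-Q^+=(-1)^JQ^-+\big(R-Q^+-(-1)^JQ^-\big).
\]

For the first term, note that $\sum_J\pi_J(-1)^Jz_J^{\,j}=D^{-2}\tr(\mathrm{swap}\cdot\mathcal Z^j)$. We have $\tr(\mathrm{swap}\cdot X\otimes X')=\tr(XX')$ and $\|a_i^\dagger a_k\|\le n$. Expanding $\mathcal Z^j$ therefore bounds this sum by $n^{5j}/D$. Since $D\ge2^{n/2}$, the first term contributes at most $n^{Cr}2^{-n/2}$.

For the second term, the spins $J>J_1$ contribute at most $n^{Cr}\exp(-J_1^2/6n)$, by Lemma \ref{l:profile}(a,b). For $J\le J_1$, put $y=z_J/n$. We have $(r+y)^{2r+1}\le(Cr)^{2r+1}e^{y/10}$ and $\sum_J\pi_Je^{y/10}\le C$. So by \eqref{e:growth} and \eqref{e:taylor}, these spins contribute at most
\[
n^{1/4}(Cr)^{2r+1}(n/J_1^2)^{r+1}.
\]
As $r\le n^{1/120}$ and $J_1^2/n\ge n^{1/3}$, this bound exceeds the other two.

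Now $R_r-Q^+=\sum_i\langle R-Q^+,p_i\rangle_\pi\,p_i$. For $J\le J_0$, \eqref{e:growth} gives $|p_i(z_J)|\le n^{1/4}(CJ_0^2/n)^r$. Hence
\[
|R_r(J)-Q^+(z_J)|\le\sqrt n\,\big(Cr^2J_0^2/J_1^2\big)^r\le\sqrt n\,(C\theta^{-6})^r .
\]
Combine this with \eqref{e:taylor} and Lemma \ref{l:profile}(c).
\end{proof}

\paragraph{Large spins are negligible.}
Define
\[
Z=N_n/e_n,\qquad \nu_J=\|\Pi_J(\varphi_n\otimes\varphi_n)\|^2/N_n^2 ,
\]
and let $\Omega$ be the event that
\[
N_j/N_n\le e^{\theta^5}e_j/e_n\qquad\text{for all even }j\le2n .
\]
All of these are unchanged by $Y\mapsto VYV^T$. We have $\Ex Z=1$, and $\nu$ is a probability distribution supported on even $J$.

\begin{lemma}\label{l:tail}
(a) $\Ex[Z\,1_{\Omega^c}]\le(n+1)e^{-\theta^5}$.

(b) On $\Omega$ we have $\sum_{J>J_0}\nu_J(1+R(J))\le e^{-c\theta^9}$.

(c) $\Ex[Z^21_\Omega]\le n^C$.
\end{lemma}

\begin{proof}
If the inequality defining $\Omega$ fails for $j$, then $Z<e^{-\theta^5}N_j/e_j$. Summing expectations gives (a). We prove (b) in three steps.

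\emph{Step 1: the expected norms.}
Fix an even $J$ and put $x=J/n$. For a sequence $s_j$, write $\langle s_j\rangle=s_{n+J}s_{n-J}/s_n^2$. We claim that
\begin{equation}\label{e:ann}
\langle e_j\rangle\,(1+R(J))\le n^Ce^{C\Delta x^2}.
\end{equation}
By \eqref{e:ej},
\[
e_j=D_j(d)\cdot\frac{j!}{(j/2)!}\cdot\frac{(q/2)^{(j/2)}}{m^{(j)}}.
\]
Here $\langle m^{(j)}\rangle\ge1$ and $\langle(q/2)^{(j/2)}\rangle\le e^{J^2/q}\le e^{\Delta x^2}$. By Stirling's formula, up to factors $n^{O(1)}$, we have $\langle j!\rangle=e^{2n\eta(x)}$ and $\langle(j/2)!\rangle=e^{n\eta(x)}$. Thus
\[
\langle e_j\rangle\le n^C\langle D_j(d)\rangle\,e^{n\eta(x)+\Delta x^2}.
\]
By \eqref{e:dim}, $\langle D_j(d)\rangle\le Cn\pi_J$. With Lemma \ref{l:profile}(a), this proves the bound for $\langle e_j\rangle R(J)$. Next, with $n'=n+d-1$, Stirling's formula gives
\[
\langle D_j(d)\rangle\le n^C\exp\big(2n'\eta(J/n')-2n\eta(x)\big).
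\]
Since $\eta(x)/x^2$ is increasing, $2n'\eta(J/n')\le(2n/n')\,n\eta(x)\le n\eta(x)+C\Delta x^2$. This proves the bound for $\langle e_j\rangle$ itself, and so \eqref{e:ann}.

We also need the growth of $e_j$ beyond $n$. The ratio $e_{j+2}/e_j$ equals
\[
\psi(j)=\frac{(q+j)(d+j)(d+j+1)}{(j+2)(m+j)(m+j+1)} .
\]
For real $j\in[n,2n]$,
\[
(\log\psi)'(j)=\frac{j-n}{j(n+j)}+O(\Delta/n^2).
\]
Let $J_*$ be the least even integer above $n^{2/3}\theta^2$. Since $\Delta=o(J_*)$, integrating and summing gives
\begin{equation}\label{e:cubic}
c\,\frac{J^3}{n^2}\le\log\frac{e_{n+J}}{e_n}-\frac J2\log\psi(n)\le C\,\frac{J^3}{n^2}\qquad(J_*\le J\le n,\ J\text{ even}).
\end{equation}

\emph{Step 2: the actual norms are nearly log-concave.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $YY^*$, followed by zeros. By \eqref{e:det}, $N_{2i}$ is the coefficient of $t^i$ in $\prod_k(1-t\lambda_k)^{-1/2}$, and it increases with each $\lambda_k$. Let $h_i$ be the coefficient of $t^i$ in $\prod_{k\text{ odd}}(1-t\lambda_k)^{-1}$.

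Replacing each $\lambda_{2k}$ by $\lambda_{2k-1}$ shows that $N_{2i}\le h_i$. Replacing it by $\lambda_{2k+1}$ gives the product that defines $h$, except that the exponent of $1-t\lambda_1$ is $-1/2$. The coefficient of $t^l$ in $(1-t)^{-1/2}$ is at least $1/(2l+1)$. Therefore
\[
N_{2i}\le h_i\le(2i+1)N_{2i}.
\]
The sequence $h_i$ is a convolution of geometric sequences, so it is log-concave. For even $J\ge J_*$ it follows that
\begin{equation}\label{e:lc}
\frac{N_{n+J}}{N_n}\le(n+1)\Big((2n+1)\frac{N_{n+J_*}}{N_n}\Big)^{J/J_*}.
\end{equation}

\emph{Step 3: comparing the two.}
Assume $\Omega$, and let $J>J_0$ be even. Insert the definition of $\Omega$ for $j=n+J_*$ into \eqref{e:lc}, and use \eqref{e:cubic} at $J_*$ and at $J$. Since $\theta^5+\log(2n+1)\le J_*^3/n^2$, we obtain
\[
\frac{N_{n+J}}{N_n}\le(n+1)\frac{e_{n+J}}{e_n}\exp\Big(C\frac{JJ_*^2}{n^2}-c\frac{J^3}{n^2}\Big).
\]
The first term of the exponent is negligible, as $J_*/J\le2/\theta$. Lemma \ref{l:spin}, the definition of $\Omega$ for $j=n-J$, and \eqref{e:ann} now give
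\[
\nu_J(1+R(J))\le n^C\exp\Big(\theta^5+C\frac{\Delta J^2}{n^2}-c\frac{J^3}{n^2}\Big).
\]
Here $\Delta=o(J)$ and $J^3/n^2\ge\theta^9$. This proves (b).

For (c), part (b) gives $\Ex[Z^21_\Omega]\le2\sum_{J\le J_0}\Ex[Z^2\nu_J]$. Apply Lemma \ref{l:spin} to the full matrix $B$. The spin $J$ component of $\varphi_n(B)^{\otimes2}$ has squared norm at most $(2J+1)\bar N_{n+J}\bar N_{n-J}$. By Schur's lemma, the expected fraction of it that is supported on $T$ is the ratio of the dimensions \eqref{e:dim} for $d$ and for $m$. Hence $\Ex[Z^2\nu_J]\le2(2J+1)\langle e_j\rangle$ for even $J$. Since $\Delta J_0^2\le n^2$, \eqref{e:ann} bounds this by $n^C$ for $J\le J_0$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{p:main}}

We may replace $Y$ by $VYV^T$, with $V\in U(d)$ Haar-random and independent, and average over $V$ first. Then $\Ex_VF=Z$. By \eqref{e:twirl} and Lemma \ref{l:proj},
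\[
\Ex_V(F-F_r)^2=Z^2\sum_J\nu_J\big(R(J)-R_r(J)\big).
\]
On $\Omega$, Lemmas \ref{l:low} and \ref{l:tail}(b) bound the sum by $C2^{-b}+n\theta^{-5r}+n^{Cr}e^{-c\theta^9}$. The last term is at most $\theta^{-5r}$, because $r\le\theta$. Taking square roots and using $\Ex Z=1$, we get
\[
\Ex\big[|F-F_r|1_\Omega\big]\le C2^{-b/2}+2\sqrt n\,\theta^{-5r/2}.
\]
On $\Omega$ we also have $\Ex_VF^2=Z^2\sum_J\nu_JR(J)\le CZ^2$, by Lemmas \ref{l:profile}(c) and \ref{l:tail}(b). So Lemma \ref{l:tail}(c) gives
\[
\Ex[(F-K)_+1_\Omega]\le\Ex[F^21_\Omega]/K\le n^C/K.
\]
Outside $\Omega$ we use $\Ex_VF_r^2=Z^2\sum_J\nu_JR_r(J)\le n^{Cr}Z^2$. With Lemma \ref{l:tail}(a), this gives
\[
\Ex[(F+|F_r|)1_{\Omega^c}]\le n^{Cr}e^{-\theta^5}\le\theta^{-5r}.
\]
Finally, $|F-[F_r]_K|$ is at most $|F-F_r|+(F-K)_+$, and also at most $F+|F_r|$. Use the first bound on $\Omega$ and the second outside it. \qed

\section{Sampling}\label{s:samp}

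\paragraph{Computing the approximation.}

\begin{lemma}\label{l:comp}
Given $Y$, $E$ and $S^0$, the number $F_r$ can be computed in time $n^{O(r)}$.
\end{lemma}

\begin{proof}
The operator $\beta$ commutes with the diagonal unitaries, and hence so does $\beta_r$. The elements of $\mathcal W_r$ with this property are spanned by the $n^{O(r)}$ diagonal operators
\[
O_\alpha|S\rangle=\prod_i\binom{S_i}{\alpha_i}|S\rangle,\qquad|\alpha|\le r .
\]
The trace $\tr(O_\alpha O_{\alpha'})$ is the coefficient of $t^n$ in $\prod_i\sum_s\binom s{\alpha_i}\binom s{\alpha'_i}t^s$. The trace $\tr(O_\alpha\beta)$ is zero if $\alpha_i\ge2$ for some $i\in E$. Otherwise, if $\alpha$ has $j$ ones in $E$, it equals $\binom\ell j\binom Lj^{-1}\prod_{i\notin E}\binom{S^0_i}{\alpha_i}$. Solving the normal equations expresses $\beta_r$ as a linear combination of the $O_\alpha$.

By \eqref{e:det} with $W=I+\mathrm{diag}(w_1,\dots,w_d)$, the number $\langle\varphi_n|O_\alpha|\varphi_n\rangle$ is the coefficient of $w^\alpha t^{n/2}$ in
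\[
\exp\Big(\sum_{j\ge1}\frac{t^j}{2j}\tr(WYWY^*)^j\Big).
\]
We compute this series modulo $t^{n/2+1}$ and modulo the terms of degree above $r$ in $w$. The ring in which we work has dimension $n^{O(r)}$, and polynomially many ring operations suffice.
\end{proof}

\paragraph{Typical outcomes.}
Call a multiset \emph{typical} if it has at most $\Delta$ colliding pairs. A typical multiset of size $n$ has at least $n-2\Delta$ singly occupied modes, so its erasure is not $\bot$.

A uniform multiset is generated by P\'olya's urn, in which each new photon joins an occupied mode with probability at most $2n/m$. By Chernoff's bound, this happens more than $n^{2/3}\theta^{-19}$ times with probability at most $e^{-\sqrt n}$. Some mode receives at least $a$ photons with probability at most $m(n/m)^a$, which is below $e^{-\theta^3}$ for $a\ge\theta^3$. If neither event occurs, there are at most $\theta^3\cdot n^{2/3}\theta^{-19}=\Delta$ colliding pairs. Thus
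\begin{equation}\label{e:typ}
\Pr[\text{a uniform multiset is not typical}]\le2e^{-\theta^3}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{t:erase}}

We prove the theorem for all $\delta\ge e^{-\theta}$. This is a wider range than \eqref{e:range}, and leaves room to divide $\delta$ by a constant later.

Let $\tilde p_A$ be the law of the erasure of a sample from $p_A$. Let $\tilde u=\Ex_A\tilde p_A$ be the law of the erasure of a uniform multiset, which is easy to sample. The $2^b$ multisets consistent with an outcome $o=(E,S^0)$ have the same numbers of empty and of singly occupied modes. Each of them therefore produces $o$ with the same probability. Hence
\[
\tilde p_A(o)=\tilde u(o)F,
\]
with $F$ as in Section \ref{s:approx}.

Take $r=\lceil\log(20\sqrt n/\delta)/(2\log\theta)\rceil$, which is at most $\theta$. Take $K=20n^C/\delta$, with $C$ from Proposition \ref{p:main}. The algorithm draws $o$ from $\tilde u$. It rejects if $o=\bot$ or if $S^0$ is not typical, and otherwise it accepts with probability $[F_r]_K/K$. It outputs the first accepted $o$, or $\bot$ after $\lceil2K\log(2/\delta)\rceil$ rejections. Since $n^{O(r)}=\poly(n,1/\delta)$, the running time is as claimed.

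Let $\sigma_A(o)/K$ be the probability that one trial draws and accepts $o$, and put $x_A=\|\sigma_A-\tilde p_A\|_1$. By Proposition \ref{p:main} and \eqref{e:typ},
\[
\Ex_Ax_A\le C2^{-b/2}+3\delta/20.
\]
If $x_A\le1/2$, all trials fail with probability at most $\delta/2$, and the normalization of $\sigma_A$ is within variation distance $x_A$ of $\tilde p_A$. In every case, then, the error for the matrix $A$ is at most $2x_A+\delta/2$. Average over $A$. \qed

\subsubsection*{Proof of Theorem \ref{t:loss}}

(i) We may assume that $k\ge1$. Take $L=\lfloor n^{1/4}\rfloor$ and $\ell=\min(\lceil k/2\rceil,\lceil\theta\rceil)$. Then $2^b\ge(L/\ell)^\ell\ge n^{\ell/5}$.

Let $k'$ be the number of deleted photons that were alone in their modes. Its law depends only on the number of singly occupied modes of $S$, which the erasure reveals. Given $k'$, these photons form a uniform subset of the single photons, and the other deleted photons form a uniform subset of the rest. So we can generate the lossy sample from the erasure $(E,S^0)$ as follows. Draw $k'$. If $k'\ge\ell$, regard the $\ell$ photons in $E$ as deleted. Then delete from $S^0$ another $k'-\ell$ single photons and $k-k'$ of the others.

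This fails only when $k'<\ell$, in which case at least $k/2$ of the deleted photons are not single. For typical $S$ this has probability at most $2^k(2\Delta/n)^{k/2}\le n^{-k/7}$. Apply Theorem \ref{t:erase} with $\delta/3$, and use \eqref{e:typ}. The total error is at most
\[
\delta/3+Cn^{-\ell/10}+n^{-k/7}+2e^{-\theta^3}\le\delta+n^{-k/25}.
\]

(ii) Draw $k$ from the binomial distribution and use (i). We have
\[
\Ex\,n^{-k/25}=(1-\epsilon+\epsilon n^{-1/25})^n\le\exp(-(1-n^{-1/25})\epsilon n).
\]

(iii) No photon is lost with probability $w=(1-\epsilon)^n\ge n^{-2a}$. Run the simulation until it returns $n$ photons, at most $\lceil2\log(1/\delta)/w\rceil$ times. Let $x_A$ be its error for the matrix $A$. If $x_A\le w/2$, we fail with probability at most $\delta$, and otherwise obtain a sample within variation distance $2x_A/w$ of $p_A$. If $x_A>w/2$, the bound $2x_A/w$ holds trivially. Average over $A$. \qed

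\paragraph{Proof of Corollary \ref{c:exp}.}
Uniform loss acts on photon counts by independent deletion. Given the number $n$ of photons before loss, the lossless counts have law $p_A$. The variable $n/2$ is negative binomial, with shape $q/2$ and parameter $\tanh^2\zeta=o(1)$. By Chernoff's bound, $\bar n/2\le n\le2\bar n$ except with probability $e^{-c\bar n}$. Draw $n$, and if it lies in this range, apply Theorem \ref{t:loss}(ii) with $\gamma/2$ and $\delta/2$. \qed

\subsection{Discussion}

\paragraph{The exponent $4/3$.}
The spins that matter have size up to about $n^{2/3}$. Collisions, and the finite number of sources, change the weight of spin $J$ by factors of about $\exp(J^2/q)$. We need these factors to stay bounded, and this is where $q\gg n^{4/3}$ enters. The range covered includes samples with polynomially many collisions. It also includes $q\ll n^2\ll m$, where the ordinary second moment of the output probabilities is not expected to be polynomially bounded (see \cite{Ehr}). Lemma \ref{l:tail}(c) takes its place.

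\paragraph{What is not covered.}
We prove nothing for fixed squeezing, where $q$ is proportional to $n$, as it is in current experiments. Nor do we treat structured interferometers. The running times are polynomials of large degree and $n$ must be large, so the results do not give a practical simulation of any device. We do not show that the error $2^{-b/2}$, or the exponent in Theorem \ref{t:loss}(i), is best possible.

\section{Conclusion}\label{s:conc}

Kalai and Kindler identified two noise levels: a rate of order $1/n$, at which the output decorrelates from the ideal one, and a constant rate, at which it can be approximated efficiently. For weakly squeezed Gaussian BosonSampling with a Haar-random interferometer, efficient simulation begins essentially at the first of these levels. At loss rate $\omega(1/n)$, a polynomial-time sampler has vanishing error. At loss rate $\omega(\log n/n)$, it reaches any inverse-polynomial error. At loss rate $O(\log n/n)$, reaching every such error is as hard as simulating the ideal device.

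\appendix

\section{Appendix: Gaussian noise}

We prove Theorem \ref{t:gauss}. Take $\gamma=1/6$. For a symmetric matrix $X$ of any even size $n'$, write $f(X)=|\haf(X)|^2/(n'-1)!!$.

\paragraph{The Gaussian limit.}
In Section \ref{s:approx}, keep $n$ and $d$ fixed and let $q=m\to\infty$. The columns of $A$ indexed by $T$ are distributed as $\Xi(\Xi^*\Xi)^{-1/2}$, with $\Xi$ an $m$ by $d$ complex Gaussian matrix. By the law of large numbers and the central limit theorem, $\sqrt m\,Y$ converges in law to a symmetric complex Gaussian matrix, with variance $1$ off the diagonal and $2$ on it. Also $e_nm^{n/2}/D\to(n-1)!!$.

By Fatou's lemma, Proposition \ref{p:main} holds for this Gaussian matrix, with $1/(n-1)!!$ in place of $D/e_n$. The hafnians of principal submatrices do not involve the diagonal, so the algorithm may draw the diagonal itself.

\paragraph{Proof of part (i).}
Assume first that $\epsilon\le1/2$. We have $\haf(X+X')=\sum_I\haf(X_I)\haf(X'_{I^c})$, where $I$ runs over the sets of even size. The hafnians of distinct principal submatrices of $U$ are orthogonal. It follows that
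\[
g(G)=\Ex_I\,f(G_I),
\]
where $j$ is binomial with parameters $n/2$ and $\epsilon$, and $I$ is a uniform set of size $n'=n-2j$.

Draw $I$. If $n'<n/4$, which has probability at most $e^{-cn}$, return $0$. Otherwise put
\[
L=\lfloor n'^{1/4}\rfloor,\qquad k=\min(2j,\lceil n'^{1/120}\rceil),\qquad \ell=L-k.
\]
Let $E$ consist of $\ell$ random elements of $I$ and $k$ random elements of its complement, and let $S^0=I\setminus E$. Each of the $2^b$ sets consistent with $(E,S^0)$ is equally likely to be $I$. So the corresponding quantity $F$, for $n'$ photons, is the conditional expectation of $f(G_I)$ given $G$, $E$ and $S^0$.

Return $[F_r]_K$, with $r$ and $K=\poly(n,1/\delta)$ chosen so that the last two terms in Proposition \ref{p:main} sum to at most $\delta/4$. Since $2^{-b/2}\le n^{-k/10}$, the mean of the returned value given $G$ differs from $g(G)$, in $L^1$, by at most
\[
\delta/2+C\,\Ex\,n^{-j/5}\le\delta/2+Ce^{-\epsilon n/3}.
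\]
The returned value lies in $[0,K]$. Averaging $\lceil4K^2/\delta^2\rceil$ independent runs therefore adds an error of at most $\delta/2$.

For $\epsilon>1/2$, begin each run by applying noise of rate $2\epsilon-1$ to $G$, and continue with rate $1/2$. The resulting term $Ce^{-n/6}$ is absorbed by using $\delta/2$ in place of $\delta$. \qed

\paragraph{Proof of part (ii).}
We expand $f$ as the squared permanent is expanded in \cite{KK}, using $|z|^2=1+(|z|^2-1)$. Take an ordered pair $M,M'$ of perfect matchings of the same set of $2t$ vertices. It contributes the function
\[
\prod_{e\in M\cap M'}(|G_e|^2-1)\prod_{e\in M\setminus M'}G_e\prod_{e\in M'\setminus M}\overline{G_e},
\]
with coefficient $(n-2t-1)!!/(n-1)!!$. These functions are orthonormal, and noise multiplies each by $(1-\epsilon)^t$. The squared coefficients with a given $t$ sum to $\binom{n/2}t^2/\binom n{2t}\le1$. Hence $\Ex g^2\le n/2+1$.

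Let $\mathcal E_v$ be the operator that averages over row and column $v$. It annihilates the functions above whose vertex set contains $v$, and fixes the others. Define $\epsilon'$ by $(1-\epsilon')^2=1-\epsilon$. Then
\[
f=\prod_{v=1}^n\frac{1-\epsilon'\mathcal E_v}{1-\epsilon'}\,g .
\]
Choose each vertex independently with probability $\epsilon'/(1+\epsilon')$, and let $s$ be the number of chosen vertices. Let $G'$ be obtained from $G$ by resampling their rows and columns. The last identity says that
\[
f(G)=\Big(\frac{1+\epsilon'}{1-\epsilon'}\Big)^n\,\Ex\big[(-1)^sg(G')\,\big|\,G\big].
\]
The prefactor is at most $e^{3\epsilon n}$, and $G'$ has the same law as $G$. Average $\lceil ne^{6\epsilon n}/\delta^2\rceil$ independent copies, replacing each $g(G')$ by its estimate. The sampling error is at most $\delta$, and the estimates contribute at most $e^{3\epsilon n}\delta'$. \qed

\end{document}
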